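\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\Id}{\bm I}
\newcommand{\Gs}{G_\star}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\acc}{acc}

\title{Multiview MAX-VAR Canonical Correlation Analysis at Every Sublinear Rank: Exact Minimax Accuracy in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MAX-VAR generalized canonical correlation analysis estimates a $K$-dimensional subspace shared by several views of $L$ entities. We determine how accurately any method can do this when the views have dimensions proportional to $L$. The setting is the Gaussian factor model with three or more views, unknown loadings, arbitrary unknown noise covariances, and any rank $K=o(L)$. The signal-to-noise matrices of the views are positive definite and need not commute. We show that the minimax accuracy is given by the largest solution of an explicit system of $K\times K$ matrix equations. For growing $K$, we assume that the nonzero eigenvalues of this solution stay away from zero. Given the signal-to-noise matrices, the limit is attained in time polynomial in $L$ and $K$. Without them, it is attained by solving $e^{O(K^2)}$ semidefinite programs. The algorithm maximizes a certificate: a quadratic form, computed from the data, that bounds the unobservable accuracy of every embedding from below. Matrix-valued view weights are essential. There are models in which the optimal accuracy is arbitrarily close to one, while classic MAX-VAR and every fixed scalar reweighting of it have accuracy tending to zero.
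\end{abstract}

\section{Introduction}
Generalized canonical correlation analysis (GCCA) combines several feature representations, or views, of the same entities into one embedding. Its MAX-VAR formulation \cite{carroll,kettenring} returns the leading eigenvectors of the sum of the projectors onto the column spaces of the views. Fu, Huang, Hong, Sidiropoulos and So \cite{fu} showed how to compute this embedding at scale. Their motivation was that the earlier practice of truncating each view \cite{rastogi} discards information. In their word embedding experiment there are $183{,}034$ entities, $100{,}000$ features per view, and up to $100$ components.

This leaves a statistical question. How much of the common subspace can be recovered from intact views of such proportions, and does MAX-VAR recover it?

For noiseless views, identifiability is treated in \cite{sorensen}. For two noisy views and fixed rank, the sample canonical correlations and directions have known limits \cite{bao,bg}; these results describe one estimator. Optimal thresholds are known for two views with known covariances and one component \cite{du}, and sharp spectral thresholds for multiview spiked Wigner models \cite{yang}. Exact Bayes errors are known for fixed-rank matrix models in white noise \cite{reeves}, and minimax rates for shared subspaces are studied in \cite{song}. None of these works gives the optimal accuracy for many components under unknown covariances.

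The main difficulty lies in having many components. Each view then measures some latent directions better than others, and its quality is a $K\times K$ matrix. When these matrices do not commute, the problem does not split into one-component problems. When $K$ grows, an algorithm also cannot afford to search over the $K^2$ parameters that align an estimate with the latent coordinates.

\smallskip\noindent{\bf Contributions}
We find the exact minimax accuracy at every rank $K=o(L)$, under Assumptions (A1)--(A2) below. Theorem~\ref{thm:converse} shows that no estimator exceeds it, even with many more than $K$ output dimensions. Theorem~\ref{thm:cert} gives an observable lower bound on the accuracy of all embeddings at once, which remains valid when the model parameters are guessed wrongly. Theorem~\ref{thm:achieve} shows that maximizing a convex relaxation of this bound attains the limit.

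Two phenomena appear that have no one-component counterpart. For generic views, all $K$ latent directions become recoverable at the same threshold, however weak some of them are (Proposition~\ref{prop:fixed}). Moreover, weighted sums of projectors can miss the subspace entirely when almost all of it is recoverable (Proposition~\ref{prop:scalar}).

\smallskip\noindent{\bf Notation}
The number of views is $I$ and the identity is $\Id$. We write $\ip{X}{Y}=\Tr(X^TY)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. For a tuple $(\Gamma_i)$, let $\Gamma_{-i}=\sum_{j\ne i}\Gamma_j$. The parallel sum \cite{anderson} of $H\succ0$ and $\Xi\succeq0$ is $H:\Xi=\Xi(H+\Xi)^{-1}H$. Limits are taken as $L\to\infty$. Constants $C$ do not depend on $L$ or $K$.

\section{Background}
Let $X_i\in\R^{L\times M_i}$ be the views, and let $P_i$ be the orthogonal projector onto the range of $X_i$. MAX-VAR solves
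\begin{equation}\label{eq:maxvar}
\min_{\{Q_i\},\;G^TG=\Id}\ \sum_{i=1}^I\tfrac12\|X_iQ_i-G\|^2 ,
\end{equation}
so $G$ consists of $K$ leading eigenvectors of $\sum_iP_i$. We use the data model of the simulations in \cite{fu}, with general loadings and noise:
\begin{equation}\label{eq:model}
X_i=ZA_i+N_i,\qquad i=1,\dots,I.
\end{equation}
Here $Z\in\R^{L\times K}$ has i.i.d.\ standard Gaussian entries, $N_i$ has i.i.d.\ $\mathcal N(0,\Sigma_i)$ rows, and these matrices are independent. The signal-to-noise ratio (SNR) matrix of view $i$ is $A_i\Sigma_i^{-1}A_i^T$. Given nominal values $S_i$, which may depend on $L$, the parameter class is
\[
\mathcal P=\big\{(A_i,\Sigma_i)_{i\le I}:\ \Sigma_i\succ0,\ \|A_i\Sigma_i^{-1}A_i^T-S_i\|_2\le (K/L)^{1/4}\big\}.
\]
The following assumption is in force throughout.
\begin{itemize}
\item[(A1)] $I\ge3$ and $c_i\in(0,1)$ are fixed, $M_i=\lfloor c_iL\rfloor$, $K=o(L)$, and $s_{\min}\Id\preceq S_i\preceq s_{\max}\Id$ for fixed positive $s_{\min},s_{\max}$.
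\end{itemize}
The target is the range of $\Gs=Z(Z^TZ)^{-1/2}$. The accuracy of an estimator $\hat G$ with orthonormal columns is
\[
\acc(\hat G)=\frac1K\,\E\|\hat G^T\Gs\|^2\in[0,1],
\]
the mean squared cosine of the principal angles. We seek $\sup_{\hat G}\inf_{\mathcal P}\acc(\hat G)$. All $o_P$ terms below are uniform over $\mathcal P$.

\section{Proposed Algorithm}
\subsection{Effective SNR Matrices}
Put $\sigma_i=\sqrt{c_i(1-c_i)}$ and define three functions of $S_i$:
\begin{gather*}
B_i=\frac{\sigma_i}{c_i}S_i(\Id+S_i)^{-1},\qquad H_i=c_i(\Id+S_i)^2(c_i\Id+S_i)^{-1},\\
W_i=S_i(\Id+S_i)(c_i\Id+S_i)^{-1}.
\end{gather*}
Our results are stated in terms of the system
\begin{equation}\label{eq:fixed}
\Gamma_i=B_i\,(H_i:\Gamma_{-i})\,B_i,\qquad \Gamma_i\succeq0,\qquad i=1,\dots,I.
\end{equation}
Let $\nu$ be the spectral radius of its linearization $\mathcal L:(Y_i)\mapsto(B_iY_{-i}B_i)$, acting on tuples of symmetric matrices.

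\begin{Prop}\label{prop:fixed}
(a) System \eqref{eq:fixed} has a largest solution $(\Gamma_i)$ in the semidefinite order.
(b) All $\Gamma_i$ have the same range $\mathcal U$, and $\mathcal U$ is invariant under every $S_i$.
(c) $\mathcal U\neq\{0\}$ if and only if $\nu>1$.
\end{Prop}

From now on $(\Gamma_i)$ is the largest solution, and
\begin{equation}\label{eq:phi}
\Phi=\Id-\Big(\Id+\sum_{i=1}^I\Gamma_i\Big)^{-1}.
\end{equation}
If the loadings and covariances were known, regression would explain the covariance $\Id-(\Id+\sum_iS_i)^{-1}$ of a row of $Z$. Thus $\Gamma_i$ plays the role of the SNR that remains when these parameters must be learned. Our second assumption is the following.
\begin{itemize}
\item[(A2)] For a fixed $\gamma>0$, every nonzero eigenvalue of every $\Gamma_i$ is at least $\gamma$.
\end{itemize}
This holds automatically when $K$ and the $S_i$ are fixed. For growing $K$ it holds, for example, if $\sum_{j\ne i}B_j^2\succeq(1+a)\Id$ for all $i$ and a fixed $a>0$; see Appendix~\ref{app:fixed}.

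\subsection{Matrix Weights and a Certificate}
A \emph{candidate} is a pair of tuples $(S_i'),(\Gamma_i')$ of $k\times k$ matrices, $1\le k\le K$, such that $s_{\min}\Id\preceq S_i'\preceq s_{\max}\Id$, $\Gamma_i'\succeq\gamma\Id$, and $(\Gamma_i')$ solves \eqref{eq:fixed} for $(S_i')$. Primes mark quantities computed from a candidate. If $\Phi\neq0$, restricting $(S_i),(\Gamma_i)$ to $\mathcal U$ gives the \emph{true candidate}.

Define $\Theta_i=(P_i-c_i\Id)/\sigma_i$ and the linear maps
\begin{equation}\label{eq:J}
\J(V)=V\Big(\Id+\sum_iS_i\Big)-\sum_iP_iVW_i,\qquad
\M_i(V)=P_iVW_i-V(S_i-\Gamma_i).
\end{equation}
For $G\in\R^{L\times k}$ put $V=G\Phi'^{1/2}$. Consider the matrix-weighted MAX-VAR problem
\begin{equation}\label{eq:weighted}
\min_{\{Q_i\},\;G^TG=\Id}\ \sum_{i=1}^I\tfrac12\big\|(X_iQ_i-G)\,\Phi'^{1/2}W_i'^{1/2}\big\|^2 .
\end{equation}
The equation $\J'(V)=0$ is its Karush--Kuhn--Tucker (KKT) condition, with the multiplier fixed at $\Phi'^{1/2}(\Id+\sum_iS_i')\Phi'^{1/2}$. For the true candidate, we will construct an optimal embedding that satisfies this equation approximately. There may be other approximate solutions, so we also test whether the views agree about $G$. Let $G_i=\M_i'(V)\Gamma_i'^{-1}$, and for $\eta\in(0,1)$ define
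\begin{equation}\label{eq:F}
F_\eta(G)=\ip{G_1}{G_2\Phi'}-\frac1\eta\sum_{i,j,l\ \rm distinct}\ip{G_j-G_l}{\Theta_i(G_j-G_l)}-\frac1{\eta^3}\|\J'(V)\|^2 .
\end{equation}
This is a quadratic form in $G$. As the proofs show, a small last term forces each $G_i$ to be a signal in the range of $\Gs$ plus a noise, with nearly orthogonal noises for different $i$. The middle term uses a third view to measure the disagreement between two of these signals. When they agree, the first term measures $\|G^T\Gs\|^2$.

The algorithm, which we call \texttt{CertMaxVar}, takes a candidate and $\eta$ as input.
\begin{enumerate}
\item Over finite families of $L\times k$ matrices $G^{(t)}$, solve
\begin{equation}\label{eq:sdp}
\max\ \sum_tF_\eta(G^{(t)})\quad\text{s.t.}\quad \Pi=\sum_tG^{(t)}G^{(t)T}\preceq\Id,\quad\Tr\Pi=k .
\end{equation}
\item Select $k$ eigenvectors of $\Pi$ at random, with inclusion probabilities equal to their eigenvalues (for instance by systematic sampling).
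\item Complete them to a matrix $\hat G$ with $K$ orthonormal columns.
\end{enumerate}

\subsection{Computational Complexity}
Problem \eqref{eq:sdp} is a semidefinite program in the $Lk\times Lk$ matrix $\sum_t{\rm vec}(G^{(t)}){\rm vec}(G^{(t)})^T$. It is bounded and strictly feasible, so it can be solved to additive error $1/L$ in polynomial time. The true candidate can be computed from $(S_i)$ to the same precision by polynomially many iterations of \eqref{eq:fixed}; see Appendix~\ref{app:fixed}. Errors of this size do not affect the results, and we ignore them.

\section{Optimality Properties}
We first bound the accuracy of every method.

\begin{Theorem}\label{thm:converse}
Assume (A1)--(A2). Let $\hat G$ be any estimator with $o(L)$ orthonormal columns. It may be randomized and may depend on $(S_i)$. Then
\[
\inf_{\mathcal P}\acc(\hat G)\le\frac1K\Tr\Phi+o(1).
\]
\end{Theorem}

No invariance is assumed of $\hat G$. The bound therefore covers rank truncation \cite{rastogi} and all the regularizers of \cite{fu}, although these may do better on structured subclasses of $\mathcal P$. The proof, in Appendix~\ref{app:converse}, constructs a prior under which $\J(Z)$ cannot be predicted from the data. It uses the reduction by the triangular group that Giri, Kiefer and Stein \cite{gks} used for Hotelling's test.

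Next we show that $F_\eta$ is a valid certificate.

\begin{Theorem}\label{thm:cert}
Assume (A1) and fix $\gamma>0$. There is a constant $C$ such that, for each fixed $\eta\in(0,1)$, with probability tending to one,
\[
\|G^T\Gs\|^2\ \ge\ F_\eta(G)-C\eta\|G\|^2
\]
holds simultaneously for all candidates and all $G\in\R^{L\times k}$.
\end{Theorem}

This is an inequality between quadratic forms, so it survives the relaxation \eqref{eq:sdp}. It also holds for wrong candidates, so the candidate may be chosen from the data. These two facts give the main result.

\begin{Theorem}\label{thm:achieve}
Assume (A1)--(A2). Over estimators with $K$ orthonormal columns,
\[
\sup_{\hat G}\ \inf_{\mathcal P}\ \acc(\hat G)=\frac1K\Tr\Phi+o(1).
\]
If $\Phi\ne0$, then for each fixed $\eta\in(0,1)$, accuracy at least $K^{-1}\Tr\Phi-C\eta-o(1)$ is attained uniformly over $\mathcal P$ by each of the following:
\begin{itemize}
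\item[(a)] \texttt{CertMaxVar} with the true candidate, in time polynomial in $L$ and $K$;
\item[(b)] \texttt{CertMaxVar} with the candidate that has the largest value of \eqref{eq:sdp} in a list of $e^{O(K^2)}$ candidates. The list depends only on $K,(c_i),s_{\min},s_{\max},\gamma,\eta$.
\end{itemize}
\end{Theorem}

Theorems~\ref{thm:cert} and~\ref{thm:achieve} are proved in Appendix~\ref{app:achieve}. By (b), ignorance of the SNR matrices has no first-order statistical cost. Generic matrices $S_i$ have no common invariant subspace other than $\{0\}$ and $\R^K$. Proposition~\ref{prop:fixed} then says that $\Phi=0$ for $\nu\le1$ and $\Phi\succ0$ for $\nu>1$.

\smallskip\noindent{\bf Remark 1.}
The proofs identify $\J$ with the precision operator of a Gaussian broadcast process on a tree. The condition $\nu>1$ is the Kesten--Stigum condition \cite{ks} for that process, and $\J$ is analogous to the Bethe Hessian \cite{saade,dallamico}. Matrix recursions for the spectral edges of free operators appear in \cite{lehner}. Relaxations with partial-trace constraints like \eqref{eq:sdp} are used in \cite{nrv}.

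\section{Examples}
\subsection{Identical Views}
If $S_i=S$ and $c_i=c$ for all $i$, then \eqref{eq:fixed} diagonalizes and
\[
\Gamma_i=H\Big(B^2-\frac{\Id}{I-1}\Big)_+ ,
\]
where $(\cdot)_+$ is the positive part. Take three views with $c=1/2$. A latent direction is then recoverable exactly when its SNR exceeds $1+\sqrt2$. At SNR $9$ its optimal accuracy is about $0.83$, compared with $27/28$ for known parameters.

\subsection{Failure of Scalar Weights}
When the views differ, one may try to repair \eqref{eq:maxvar} by giving each view a scalar weight. This can fail completely.

\begin{Prop}\label{prop:scalar}
For every $\eta>0$ there are fixed $I$, $K$ and $S_i\succ0$, with $c_i=1/2$, such that $\Phi\succeq(1-\eta)\Id$ and the following holds. For all fixed weights $\omega_i>0$, the $K$ leading eigenvectors of $\sum_i\omega_iP_i$ have accuracy tending to zero, uniformly over $\mathcal P$.
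\end{Prop}

The construction is in Appendix~\ref{app:scalar}. Each view mainly observes one latent direction, and these directions form mutually unbiased bases.

\section{Conclusion and Future Work}
We determined the minimax accuracy of multiview subspace estimation at sublinear rank, and attained it with a certified relaxation built on matrix-weighted MAX-VAR. The results have limits. They assume Gaussian data and factors that are present in every view, and they use (A2) when $K$ grows. Program \eqref{eq:sdp} is polynomial, but much more expensive than the iterations of \cite{fu}. Our adaptive version is polynomial only for $K=O(\sqrt{\log L})$. Whether adaptation is possible in polynomial time at all sublinear ranks remains open, as does the case of $K$ proportional to $L$.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
For $\Xi\succeq0$ let $f_i(\Xi)=B_i(H_i:\Xi)B_i$ and $E_i=(H_i+\Xi)^{-1}H_iB_i$. Completing the square gives
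\begin{equation}\label{eq:var}
y^Tf_i(\Xi)y=\min_x\ (x-B_iy)^TH_i(x-B_iy)+x^T\Xi x,
\end{equation}
with minimizer $x=E_iy$. Hence $f_i$ is monotone and $f_i\preceq B_iH_iB_i$. Direct multiplication gives
\begin{equation}\label{eq:id}
f_i(\Xi)=B_i\Xi E_i=E_i^T(\Xi+\Xi H_i^{-1}\Xi)E_i .
\end{equation}
Suppose $\Xi\succeq a\Id$ with $a>0$, and put $\theta=(1+a/\max_i\|H_i\|_2)^{-1}<1$. Then
\begin{equation}\label{eq:contract}
E_i^T\Xi E_i\preceq\theta f_i(\Xi),\qquad f_i(t\Xi)\preceq(1+\theta(t-1))f_i(\Xi)\quad(t\ge1).
\end{equation}
The first bound follows from \eqref{eq:id}. The second follows by using $x=E_iy$ in \eqref{eq:var} for $t\Xi$.

(a) Iterate \eqref{eq:fixed} from $(B_iH_iB_i)$. The iterates decrease to a solution. By induction they dominate every \emph{subsolution}, meaning every tuple with $0\preceq Y_i\preceq f_i(Y_{-i})$.

(b) The ranges satisfy $\mathcal U_i=B_i\sum_{j\ne i}\mathcal U_j$. So all $\mathcal U_i$ have the same dimension, and $\mathcal U_j=\mathcal U_l$ whenever $j,l\neq i$. Since $I\ge3$, they all coincide. Then $B_i\mathcal U=\mathcal U$, and $S_i$ is a function of $B_i$.

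(c) The map $\mathcal L$ preserves the cone of positive semidefinite tuples. By the Perron--Frobenius theorem for cones, $\mathcal LY=\nu Y$ for some nonzero $Y$ in this cone. We have $H_i:tY_{-i}\succeq(1-O(t))\,tY_{-i}$. So if $\nu>1$, then $tY$ is a subsolution for small $t>0$. Conversely, if $\mathcal U\ne\{0\}$, then $H_i:\Gamma_{-i}\prec\Gamma_{-i}$ on $\mathcal U$. Hence $\mathcal L\Gamma\succeq(1+a)\Gamma$ for some $a>0$, and $\nu>1$. \qed

\smallskip
If $\sum_{j\ne i}B_j^2\succeq(1+a)\Id$ for all $i$, then $(tB_i^2)$ is a subsolution for a fixed small $t$. This proves the sufficient condition stated after (A2).

We also need the regularized system, for $\epsilon\ge0$:
\begin{equation}\label{eq:reg}
\Gamma_i^\epsilon=f_i(\Xi_i),\qquad \Xi_i=\epsilon\Id+\Gamma^\epsilon_{-i},\qquad D=\Big((1+\epsilon)\Id+\sum_i\Gamma_i^\epsilon\Big)^{-1},\qquad\Phi^\epsilon=\Id-D .
\end{equation}

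\begin{Lemma}\label{lem:eps}
Assume (A1)--(A2). For $\epsilon\in(0,1)$, system \eqref{eq:reg} has a solution with $\Gamma_i^\epsilon\succeq\Gamma_i$ and $\Tr(\Gamma_i^\epsilon-\Gamma_i)^3\le C\epsilon K$. Consequently, $\Tr\Phi^\epsilon\le\Tr\Phi+C\epsilon^{1/3}K$.
\end{Lemma}
\begin{proof}
We solve the system separately on $\mathcal U$ and $\mathcal U^\perp$, by increasing iteration from $(\Gamma_i)$.

On $\mathcal U$ we have $\epsilon\Id+t\Gamma_{-i}\preceq(t+\epsilon/\gamma)\Gamma_{-i}$. By \eqref{eq:contract} with $a=\gamma$, the iterates stay below $t\Gamma_i$ for $t=1+\theta\epsilon/(\gamma(1-\theta))$.

On $\mathcal U^\perp$ the largest solution of \eqref{eq:fixed} is zero, so $\mathcal L$ has spectral radius at most one there. It is self-adjoint for the inner product $\sum_i\Tr(Y_iB_i^{-1}\tilde Y_iB_i^{-1})$. Bounding its quadratic form at $(\Gamma_i^\epsilon)$ gives
\[
\sum_i\Tr\big(\Gamma_i^\epsilon(\Xi_i-\epsilon\Id)\big)\le\sum_i\Tr\big(\Gamma_i^\epsilon(H_i:\Xi_i)\big).
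\]
Now $\Xi_i-H_i:\Xi_i=\Xi_i(H_i+\Xi_i)^{-1}\Xi_i\succeq\Xi_i^2/C$ and $\Gamma_i^\epsilon\succeq B_i\Xi_iB_i/C$. Therefore $\Tr(B_i\Xi_iB_i\Xi_i^2)\le C\epsilon K$. Expanding in an eigenbasis of $\Xi_i$ and keeping the diagonal terms bounds the left side below by $\lambda_{\min}(B_i)^2\Tr\Xi_i^3$. Since $\Gamma_j^\epsilon\preceq\Xi_i$ for $j\neq i$, the first claim follows. The second follows from H\"older's inequality.
\end{proof}

The iterates in (a) lie above $(\Gamma_i)$ and below the iterates of \eqref{eq:reg} from the same start. By \eqref{eq:contract}, the latter are within $\epsilon$ of $(\Gamma_i^\epsilon)$ after $O(\epsilon^{-1}\log(2/\epsilon))$ steps. Taking $\epsilon=L^{-5}$ justifies the polynomial iteration count stated in Section~3.3.

\section{Structure of the Projectors}\label{app:structure}
Let $T_i=c_i\Id+\sigma_iB_i=(c_i\Id+S_i)(\Id+S_i)^{-1}$. Dropping the index $i$, we have the following identities between functions of $S$:
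\begin{equation}\label{eq:alg}
\begin{gathered}
\sigma W=BH,\qquad S-cW=BHB,\qquad S-(1-c)W=H-\Id,\\
W=\Id+S-cT^{-1},\qquad T(\Id-T)=\sigma^2H^{-1}.
\end{gathered}
\end{equation}
Also $\Theta^2=\Id+\sigma^{-1}(1-2c)\Theta$.

A \emph{word} is a finite string over $\{1,\dots,I\}$ in which neighbouring letters differ. Whenever we write $iw$, the word $w$ does not begin with $i$. Define $L\times K$ matrices $U_w$ by
\begin{equation}\label{eq:frames}
U_\emptyset=\Gs,\qquad\Theta_i\Gs=\Gs B_i+U_iH_i^{-1/2},\qquad U_{iw}=\Theta_iU_w\quad(w\ne\emptyset).
\end{equation}

\begin{Lemma}\label{lem:frames}
There is a sequence $\ell\to\infty$ such that $U=[U_w]_{|w|\le\ell+1}$ satisfies $\|U^TU-\Id\|_2=o_P(1)$.
\end{Lemma}
\begin{proof}
By a diagonal argument it suffices to treat fixed $\ell$. All errors in this proof are in spectral norm.

Regressing $Z$ on $X_i$ shows that $Z^T(\Id-P_i)Z$ is Wishart with $L-M_i$ degrees of freedom and scale $(\Id+A_i\Sigma_i^{-1}A_i^T)^{-1}$. Since $K=o(L)$, we get $\Gs^TP_i\Gs=T_i+o_P(1)$. By \eqref{eq:alg}, $\Gs^TU_i=o_P(1)$ and $U_i^TU_i=\Id+o_P(1)$. Given $Z$, the $P_i$ are independent, and their laws are invariant under orthogonal maps fixing $\Gs$. Hence $U_i^TU_j=o_P(1)$ for $i\ne j$.

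For longer words we use Haar conditioning, as in \cite{vamp}. Reveal the products $\Theta_iU_w$ in order of word length. Before revealing $\Theta_iU_w$, let $\mathcal V$ be the span of the columns of all pairs $U_{w'},U_{iw'}$ already revealed for view $i$. This space is $P_i$-invariant and has dimension $O(K)$. Given the past, $P_i$ is a uniformly random projector of rank $M_i-O(K)$ on $\mathcal V^\perp$. The compression of $\Theta_i$ to any given $O(K)$-dimensional subspace of $\mathcal V^\perp$ is therefore $o_P(1)$.

By induction, $U_w$ is within $o_P(1)$ of its projection onto $\mathcal V^\perp$. It follows that $U_{w'}^T\Theta_iU_w=o_P(1)$ for every $U_{w'}$ already revealed, including $U_w$ itself. The formula for $\Theta_i^2$ then gives $U_{iw}^TU_{iw}=\Id+o_P(1)$.
\end{proof}

On $\ell^2(\text{words})$, let $p_i$ act on each coordinate pair $(w,iw)$ by $\left(\begin{smallmatrix}c_i&\sigma_i\\ \sigma_i&1-c_i\end{smallmatrix}\right)$. This is the standard faithful realization of free projections with traces $c_i$ \cite{vdn}. We use two known results.
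\begin{itemize}
\item[(R1)] \emph{Strong convergence} \cite{cgv}. Let $\mathbf Y$ be a fixed number of independent normalized $n\times n$ GOE matrices, and let $\mathbf s$ be a free semicircular family. For deterministic noncommutative polynomials $q_n$ of bounded degree, with matrix coefficients of dimension $e^{o(n)}$, we have $\|q_n(\mathbf Y)\|_2\le(1+o_P(1))\|q_n(\mathbf s)\|_2$.
\item[(R2)] \emph{Concentration} \cite[Ch.~5]{meckes}. A function of independent Haar matrices in $SO(n)$ that is $a$-Lipschitz in Frobenius norm deviates from its median by more than $t$ with probability at most $Ce^{-nt^2/(Ca^2)}$.
\end{itemize}

\begin{Lemma}\label{lem:gap}
Uniformly over $k\le K$, over $k\times k$ tuples $(S_i')$ obeying fixed bounds as in (A1), and over $V\in\R^{L\times k}$ with $\Gs^TV=0$,
\[
\ip{V}{\J'V}\ge-o_P(1)\|V\|^2 .
\]
For candidates, the right side can be replaced by $(\delta-o_P(1))\|V\|^2$ with a constant $\delta>0$.
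\end{Lemma}
\begin{proof}
\emph{Step 1: the free operator.} Drop the primes, and let $\J_0$ be $\J$ with $p_i$ in place of $P_i$. For a finitely supported array of vectors $x_w\in\R^k$, \eqref{eq:alg} gives
\begin{equation}\label{eq:tree}
\ip{x}{\J_0x}=\|x_\emptyset\|^2+\sum_{iw}(x_{iw}-B_ix_w)^TH_i(x_{iw}-B_ix_w)\ge0 .
\end{equation}
For a candidate, the formula $H:\Xi=(H^{-1}+\Xi^{-1})^{-1}$ shows that $f_i(\Gamma_{-i}/2)\succeq\Gamma_i/2+\Id/C$. So $f_i(\Gamma_{-i}/2-\delta\Id)\succeq\Gamma_i/2$ for a small constant $\delta\in(0,1)$. By \eqref{eq:var}, each summand in \eqref{eq:tree} is then at least
\[
\tfrac12x_w^T\Gamma_ix_w-\tfrac12x_{iw}^T\Gamma_{-i}x_{iw}+\delta\|x_{iw}\|^2 .
\]
On summing, the $\Gamma$ terms cancel at every nonempty word. Hence $\J_0\succeq\delta\Id$.

\emph{Step 2: fixed weights.} Let $\bar P_i$ be the projector onto the range of $(\Id-\Gs\Gs^T)X_i$. Given $Z$, these are independent uniformly random projectors of ranks $M_i$ in dimension $n=L-K$. The compression of $P_i$ to the complement of the range of $\Gs$ is at most $\bar P_i$. It therefore suffices to prove
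\begin{equation}\label{eq:strong}
\lambda_{\min}\Big(\Id\otimes\Lambda-\sum_i\bar P_i\otimes W_i\Big)\ge\lambda_{\min}\Big(\Id\otimes\Lambda-\sum_ip_i\otimes W_i\Big)-o_P(1),
\end{equation}
uniformly over symmetric $\Lambda$ and $W_i\succeq0$ of size at most $K$ and bounded spectral norm. Here $\lambda_{\min}$ is the bottom of the spectrum.

Realize $\bar P_i$ as the projector onto the top $M_i$ eigenvectors of a GOE matrix $Y_i$. Let $\tau_i$ be the upper $c_i$-quantile of the semicircle law. For small $a>0$, choose a polynomial $q_i$ lying between $\mathbf 1_{x\ge\tau_i-a}$ and $\mathbf 1_{x\ge\tau_i-2a}+a$ on $[-3,3]$. Then $\bar P_i\preceq q_i(Y_i)$ with probability tending to one. The operators $q_i(s_i)-a$ are dominated by free projections with traces $c_i+O(a)$, and $p_i$ is norm-continuous in $c_i$. Apply (R1), after a shift by a multiple of the identity, and let $a\to0$. This proves \eqref{eq:strong} for every deterministic sequence of weights.

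\emph{Step 3: uniformity for well-conditioned $V$.} Fix $a,\rho>0$. For given $k\times k$ weights, minimize the quadratic form on the left of \eqref{eq:strong} over $V\in\R^{n\times k}$ with $\|V\|=1$ and $\|V\|_2\le e^\rho/\sqrt k$. Since $\|VW_iV^T\|\le Ce^\rho/\sqrt k$, this minimum is a $Ce^\rho/\sqrt k$-Lipschitz function of the rotations defining the $\bar P_i$.

By Step 2, for large $n$ its median is at least the free value minus $a$, whatever the weights. By (R2), it falls a further $a$ with probability at most $Ce^{-\kappa nk}$, where $\kappa=\kappa(a,\rho)>0$. The weights have an $a$-net of size $e^{O(k^2)}$ in spectral norm. Since $K=o(n)$, a union bound covers all net points and all $k\le K$. Thus the desired bound holds uniformly for such $V$, with error $O(a)$.

\emph{Step 4: general $V$.} We separate singular values by scale, a device related to \cite{rv}. Write the singular value decomposition as $V=\sum_\alpha d_\alpha u_\alpha v_\alpha^T$, with $d_\alpha>0$. Then
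\[
\ip{V}{\bar P_iVW_i}=\sum_{\alpha,\beta}d_\alpha d_\beta\,(u_\alpha^T\bar P_iu_\beta)(v_\alpha^TW_iv_\beta).
\]
Group the numbers $\log d_\alpha$ using a randomly shifted grid of mesh $\rho$. A pair is separated with probability at most $|\log(d_\alpha/d_\beta)|/\rho$. Moreover,
\[
d_\alpha d_\beta|\log(d_\alpha/d_\beta)|\le\tfrac12(d_\alpha^2+d_\beta^2),\qquad
\sum_\beta|u_\alpha^T\bar P_iu_\beta|\,|v_\alpha^TW_iv_\beta|\le\|W_i\|_2 .
\]
So for some shift, the terms between different groups total at most $C\|V\|^2/\rho$. The $\Lambda$ term has no cross terms. Each group has condition number at most $e^\rho$. It is covered by Step 3 after compressing the weights to its right singular vectors, and compression cannot lower the free value. Letting $a\to0$ and $\rho\to\infty$ proves \eqref{eq:strong}.
\end{proof}

The next lemma extends a prescribed overlap $Y$ to a matrix on which $\J'$ acts explicitly. Let $(S_i')$ be as in Lemma~\ref{lem:gap}. Let $(\Gamma_i')$ solve \eqref{eq:reg} for $(S_i')$ and some $\epsilon\in[0,1)$, with $\Xi_i'\succeq a\Id$ for a fixed $a>0$. Put $E_i'=(H_i'+\Xi_i')^{-1}H_i'B_i'$. Unprimed quantities refer to the model that generates the data.

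\begin{Lemma}\label{lem:ext}
For $Y\in\R^{K\times k}$, the equation $(Y_i+B_iY_iE_i')D'=Y$ has a unique solution $Y_i$, and $\|Y_i\|\le C\|Y\|$. Define coefficients indexed by nonempty words by $C_i=H_i^{-1/2}Y_iE_i'$ and $C_{iw}=C_wE_i'$. Put
\begin{gather*}
\Upsilon_i=\sum_{\substack{|w|\le\ell\\ w\ \text{begins with}\ i}}U_wC_w,\qquad V(Y)=\Gs Y+\sum_i\Upsilon_iD',\\
\F(Y)=YD'^{-1}-\sum_iB_iY_iE_i' .
\end{gather*}
Then $\sum_w\|C_w\|^2\le C\|Y\|^2$. Moreover, with errors of norm $o_P(1)\|Y\|$, uniformly in $Y$ and the primed quantities,
\[
\Gs^TV(Y)\approx Y,\qquad\M_i'(V(Y))\approx\Gs B_iY_iE_i'+\Upsilon_i,\qquad(\J'+\epsilon)V(Y)\approx\Gs\F(Y).
\]
\end{Lemma}
\begin{proof}
Let $\Omega_i=\Id+S_i'+\Xi_i'$ and $\mathcal O_i(V)=V\Omega_i-P_iVW_i'$. From the definitions,
\begin{equation}\label{eq:MJ}
\M_i'(V)=VD'^{-1}-\mathcal O_i(V),\qquad(\J'+\epsilon)V=VD'^{-1}-\sum_i\M_i'(V).
\end{equation}
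For $k\times k$ matrices $x_0,x_1$, the formula for $\Theta_i^2$ and \eqref{eq:alg} give
\begin{align*}
\mathcal O_i(Vx_0+\Theta_iVx_1)={}&V\big[x_0(\Id+\Xi_i'+B_i'H_i'B_i')-x_1H_i'B_i'\big]\\
&+\Theta_iV\big[x_1(H_i'+\Xi_i')-x_0B_i'H_i'\big].
\end{align*}
For $x_0=D'$ and $x_1=D'E_i'^T$, the right side equals $V$. On the other hand,
\[
\mathcal O_i^{-1}(V)=P_iV(\Omega_i-W_i')^{-1}+(\Id-P_i)V\Omega_i^{-1},
\]
where $\Omega_i-W_i'\succ0$ by \eqref{eq:alg}. Comparing the two expressions shows that $D'E_i'^T=\sigma_i[(\Omega_i-W_i')^{-1}-\Omega_i^{-1}]$ is symmetric. Hence
\begin{equation}\label{eq:inv}
D'E_i'^T=E_i'D',\qquad\mathcal O_i^{-1}(V)=(V+\Theta_iVE_i')D' .
\end{equation}
The same comparison gives
\[
(Y_i+B_iY_iE_i')D'=T_iY_i(\Omega_i-W_i')^{-1}+(\Id-T_i)Y_i\Omega_i^{-1}.
\]
As an operator on $Y_i$, this is self-adjoint and at least $\|\Omega_i\|_2^{-1}$. The first claim follows.

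For $w$ beginning with $i$, let $m_w=\|C_wD'\Xi_i'^{1/2}\|^2$. By \eqref{eq:inv} and \eqref{eq:contract},
\[
\sum_{j\ne i}m_{jw}=\sum_{j\ne i}\Tr\big(C_wD'E_j'^T\Xi_j'E_j'D'C_w^T\big)\le\theta m_w .
\]
Thus $\sum_{|w|=l}\|C_w\|^2\le C\theta^l\|Y\|^2$. Together with Lemma~\ref{lem:frames}, this gives $\Gs^TV(Y)\approx Y$.

Put $\tilde V_i=\Gs Y_i+\sum_{j\ne i}\Upsilon_j$. By \eqref{eq:frames}, $\Theta_i\tilde V_iE_i'$ equals $\Gs B_iY_iE_i'+\Upsilon_i$, apart from words of length $\ell+1$, whose contribution is negligible. So $(\tilde V_i+\Theta_i\tilde V_iE_i')D'\approx V(Y)$, and \eqref{eq:inv} gives $\mathcal O_i(V(Y))\approx\tilde V_i$. Now apply \eqref{eq:MJ}.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
\noindent{\bf The prior.}
We treat the views independently and drop the index $i$. For $t\in[0,1]$ put
\[
S(t)=t(T-c\Id)(\Id-tT)^{-1},\qquad\dot S(t)=(T-c\Id)(\Id-tT)^{-2}.
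\]
Then $S(1)=S$, and the eigenvalues of $\dot S(t)$ lie between positive constants. Draw the columns of $A$ independently as $a_m\sim\mathcal N(0,\dot S(m/M)/M)$, so that $\|AA^T-S\|_2=O_P(\sqrt{K/L})$. Let $X^\circ=ZA+N$, with $N$ standard Gaussian. Write its QR factorization as $X^\circ=FR$, where $R=(r_{lm})$ has positive diagonal.

The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. Reiter's property \cite{paterson} states that, for any compact subset and any tolerance, some probability law on the group changes by at most that tolerance in total variation under left multiplication by elements of the subset. For each $L$ we can therefore choose an independent $\tilde R$ such that $(Z,F,R\tilde R)$ and $(Z,F,\tilde R)$ are within $1/L$ in total variation, jointly over the views.

Let the observed view be $X=X^\circ\tilde R$. It follows \eqref{eq:model} with loadings $A\tilde R$, noise covariance $\tilde R^T\tilde R$, and SNR matrix $AA^T$. This prior gives $\mathcal P$ probability tending to one, so it suffices to bound the accuracy under the prior. At a cost of $o(1)$, we may assume that $\hat G$ is a function of $\mathcal D$, which consists of $F_1,\dots,F_I$ and independent randomness. Note that $\J$ is also a function of $\mathcal D$.

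\begin{Lemma}\label{lem:stein}
Let $\mathcal A$ be a $\mathcal D$-measurable linear operator on $\R^{L\times K}$, with deterministic bounds $O(1)$ on its norm and $o(LK)$ on its rank. Then $\|\mathcal A\J\Gs\|=o_P(\sqrt K)$.
\end{Lemma}
\begin{proof}
Consider
\[
\xi=Z\Big(\Id+\sum_iA_iA_i^T\Big)-\sum_iX_i^\circ A_i^T=Z-\sum_iN_iA_i^T .
\]
Given the $A_i$, this Gaussian matrix is uncorrelated with all the $X_i^\circ$, hence independent of them. Its rows are independent with covariance $\Id+\sum_iA_iA_i^T$. Therefore $\E\|\mathcal A\xi\|^2=o(LK)$. We will show that
\begin{equation}\label{eq:score}
\E\big\|\E[\xi\mid Z,\mathcal D]-\J Z\big\|^2=o(LK).
\end{equation}
The lemma then follows from Jensen's inequality and $\|\Gs-Z/\sqrt L\|=o_P(\sqrt K)$.

The views are independent given $Z$, so fix one and write $\E'=\E[\,\cdot\mid Z,F]$. Let $\zeta_l^T$ be row $l$ of $F^TZ$, and let $\Psi_m=Z^TZ-\sum_{l<m}\zeta_l\zeta_l^T$. The Jacobian of the QR factorization is $\prod_mr_{mm}^{L-m}$. Given $(Z,F)$, the density of $(R,A)$ is therefore proportional to
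\[
\prod_m r_{mm}^{L-m}\exp\Big(-\tfrac12\sum_{l<m}(r_{lm}-\zeta_l^Ta_m)^2-\tfrac12r_{mm}^2+r_{mm}\zeta_m^Ta_m-\tfrac12a_m^T\Lambda_ma_m\Big),
\]
where $\Lambda_m=M\dot S(m/M)^{-1}+\Psi_m$. Thus $\E'[r_{lm}\mid a_m]=\zeta_l^Ta_m$ for $l<m$, and $\E'[a_m\mid r_{mm}]=r_{mm}\Lambda_m^{-1}\zeta_m$. It follows that row $l$ of $\E'[RA^T]$ is $\zeta_l^TW^{(l)}$, where
\[
W^{(l)}=\E'[r_{ll}^2]\,\Lambda_l^{-1}+\sum_{m>l}\E'[a_ma_m^T].
\]

Put $t=l/M$. We claim that
\begin{equation}\label{eq:lln}
\sum_{m\le l}a_ma_m^T\approx S(t),\qquad\Psi_l/L\approx\Id-tT,\qquad r_{ll}^2/L\approx1-ct,
\end{equation}
in the sense that the maximum over $l$ of each spectral-norm error tends to zero in every moment. The first expression is a sum of independent Gaussian outer products. For the second, given $A$, the matrix $\Psi_l$ is Wishart with $L-l+1$ degrees of freedom and scale $(\Id+\sum_{m<l}a_ma_m^T)^{-1}$, while $\Id+S(t)=(1-ct)(\Id-tT)^{-1}$. For the third, $r_{ll}$ differs from a $\chi_{L-l+1}$ variable by at most $\|Za_l\|$, which has order $\sqrt K$. In each case, standard Gaussian tail bounds and a union bound over $l$ give an error of order $\sqrt{(K+\log L)/L}$. This proves \eqref{eq:lln}.

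By Jensen's inequality, \eqref{eq:lln} remains valid after applying $\E'$. Hence, in the same sense,
\begin{align*}
W^{(l)}&\approx(1-ct)\big(c\dot S(t)^{-1}+\Id-tT\big)^{-1}+S-S(t)\\
&=(T-c\Id)T^{-1}(\Id-tT)^{-1}+S-S(t)=S+\Id-cT^{-1}=W .
\end{align*}
The limit does not depend on $l$; the prior was chosen for this purpose. We obtain
\[
\|\E'[X^\circ A^T]-PZW\|\le\|Z\|\max_l\|W^{(l)}-W\|_2,
\]
whose mean square is $o(LK)$. Likewise $\E\|Z(\E'[AA^T]-S)\|^2=o(LK)$. This proves \eqref{eq:score}.
\end{proof}

\noindent{\bf Completion of the proof.}
Fix $\epsilon\in(0,1)$. Apply Lemma~\ref{lem:ext} with $S_i'=S_i$, the solution from Lemma~\ref{lem:eps}, and $Y=\Phi^\epsilon$. By \eqref{eq:id}, $Y_i=\Xi_i$ and $\F(Y)=\epsilon\Id$. So $V=V(Y)$ has norm $O_P(\sqrt K)$ and satisfies
\[
(\J+\epsilon)V\approx\epsilon\Gs,\qquad\Gs^TV\approx\Phi^\epsilon,
\]
with errors $o_P(\sqrt K)$.

Let $\mathcal E$ be the spectral projector of $\J$ for $(-\infty,-\epsilon^2)$. By Lemma~\ref{lem:gap}, its rank is at most $K^2=o(LK)$ with probability tending to one. We work on this $\mathcal D$-measurable event. Let $\mathcal R$ be zero on the range of $\mathcal E$ and $(\J+\epsilon)^{-1}$ on its complement. Then $0\preceq\epsilon\mathcal R\preceq(1-\epsilon)^{-1}\Id$, and
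\[
\Gs=\mathcal E\Gs+\mathcal R\J\Gs+\epsilon\mathcal R\Gs .
\]
Apply Lemma~\ref{lem:stein} to the inverse of $\J$ on the range of $\mathcal E$, extended by zero, and to $\hat G\hat G^T\mathcal R$. This shows that $\mathcal E\Gs$ and $\hat G^T\mathcal R\J\Gs$ are $o_P(\sqrt K)$. Also $\epsilon\mathcal R\Gs\approx(\Id-\mathcal E)V$. Consequently,
\[
\|\hat G^T\Gs\|^2\le\|\epsilon\mathcal R\Gs\|^2+o_P(K)\le\frac{\ip{\Gs}{\epsilon\mathcal R\Gs}}{1-\epsilon}+o_P(K)=\frac{\Tr\Phi^\epsilon}{1-\epsilon}+o_P(K).
\]
The left side is at most $K$, so the bound passes to expectations. Apply Lemma~\ref{lem:eps} and let $\epsilon\to0$. \qed

\section{Proofs of Theorems~\ref{thm:cert} and~\ref{thm:achieve}}\label{app:achieve}
\noindent{\bf Theorem~\ref{thm:cert}.}
By homogeneity, take $\|G\|=1$. All estimates below are uniform over $G$ and the candidates. Let $V=G\Phi'^{1/2}$, $Y=\Gs^TV$ and $r=\|\J'V\|$. Apply Lemma~\ref{lem:ext} with $\epsilon=0$, and put $\Delta=V-V(Y)$. Then
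\[
\Gs^T\Delta=o_P(1),\qquad\J'\Delta=\J'V-\Gs\F(Y)+o_P(1).
\]
Lemma~\ref{lem:gap} gives $\delta\|\Delta\|^2\le r\|\Delta\|+o_P(1)$. Therefore
\begin{equation}\label{eq:close}
\|\Delta\|+\|\F(Y)\|\le Cr+o_P(1).
\end{equation}
Let $O_i=B_iY_iE_i'\Gamma_i'^{-1}$ and $d=\max_{j,l}\|O_j-O_l\|$. Both $r$ and $d$ are bounded by a constant. By \eqref{eq:close} and Lemma~\ref{lem:ext},
\[
G_i=\Gs O_i+\Upsilon_i\Gamma_i'^{-1}+O(r)+o_P(1).
\]
The matrices $\Upsilon_i$ involve disjoint sets of nonempty words. Lemma~\ref{lem:frames} therefore gives
\begin{equation}\label{eq:first}
\ip{G_1}{G_2\Phi'}=\ip{O_1}{O_2\Phi'}+O(r)+o_P(1).
\end{equation}
For $j\ne i$, the matrices $\Theta_i\Upsilon_j$ and $\Theta_i\Gs-\Gs B_i$ involve only words beginning with $i$. So for distinct $i,j,l$,
\begin{equation}\label{eq:second}
\ip{G_j-G_l}{\Theta_i(G_j-G_l)}=\ip{O_j-O_l}{B_i(O_j-O_l)}+O(r)+o_P(1).
\end{equation}
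Since $I\ge3$ and $B_i\succeq\Id/C$, the sum of these terms is at least $d^2/C-Cr-o_P(1)$.

Finally, $Y=(\sum_iO_i\Gamma_i'+\F(Y))D'$ and $\sum_i\Gamma_i'D'=\Phi'$. Hence
\[
\Gs^TG=Y\Phi'^{-1/2}=O_1\Phi'^{1/2}+O(d+r)+o_P(1).
\]
Combining these estimates,
\[
F_\eta(G)-\|G^T\Gs\|^2\le\Big(Cd-\frac{d^2}{C\eta}\Big)+\Big(\frac{Cr}{\eta}-\frac{r^2}{\eta^3}\Big)+o_P(1).
\]
Each bracket is at most a constant times $\eta$. \qed

\medskip\noindent{\bf Theorem~\ref{thm:achieve}.}
If $\Phi=0$, Theorem~\ref{thm:converse} suffices. Otherwise let the columns of $O$ be an orthonormal basis of $\mathcal U$. The true candidate is $S_i'=O^TS_iO$, $\Gamma_i'=O^T\Gamma_iO$, and $\Tr\Phi'=\Tr\Phi$.

Apply Lemma~\ref{lem:ext} with $\epsilon=0$ and $Y=O\Phi'$. Since $B_iO=OB_i'$, identity \eqref{eq:id} gives $Y_i=O\Gamma_{-i}'$, $O_i=O$ and $\F(Y)=0$. Let $G=V(Y)\Phi'^{-1/2}$. The calculations \eqref{eq:first} and \eqref{eq:second}, now at scale $\|Y\|\le\sqrt K$, show that
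\begin{equation}\label{eq:value}
F_\eta(G)=\Tr\Phi+o_P(K).
\end{equation}

We check that $G$ is nearly orthonormal. Let $N_i^{(l)}$ be the sum of $C_w^TC_w$ over words of length at most $l$ that begin with $i$. Then $N_i^{(0)}=0$ and
\[
N_i^{(l+1)}=E_i'^T\big(\Gamma_{-i}'H_i'^{-1}\Gamma_{-i}'+N_{-i}^{(l)}\big)E_i' .
\]
By \eqref{eq:id}, $(\Gamma_i')$ is a fixed point of this recursion. By \eqref{eq:contract}, $0\preceq\Gamma_i'-N_i^{(l)}\preceq\theta^l\Gamma_i'$. Lemma~\ref{lem:frames} now gives, in spectral norm,
\[
V(Y)^TV(Y)=\Phi'^2+D'\Big(\sum_i\Gamma_i'\Big)D'+o_P(1)=\Phi'+o_P(1).
\]
So the orthonormal polar factor of $G$ is within $o_P(\sqrt K)$ of $G$. It is feasible for \eqref{eq:sdp} and still satisfies \eqref{eq:value}. The optimal value of \eqref{eq:sdp} is therefore at least $\Tr\Phi-o_P(K)$.

Sum Theorem~\ref{thm:cert} over an optimal family $G^{(t)}$. This gives
\[
\Tr(\Gs^T\Pi\Gs)\ge\Tr\Phi-C\eta K-o_P(K).
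\]
The conditional mean of $\hat G\hat G^T$ under the rounding is at least $\Pi$. Taking expectations proves (a).

For (b), take for each $k\le K$ an $\eta^4$-net of the set of candidates in spectral norm. The union has $e^{O(K^2)}$ elements. Replacing the true candidate by a nearest net point changes $F_\eta(G)$ by at most $C\eta\|G\|^2$. So the largest value over the net is at least $\Tr\Phi-C\eta K-o_P(K)$. Theorem~\ref{thm:cert} applies to the maximizing candidate, and we conclude as before.

Letting $\eta\to0$ and using Theorem~\ref{thm:converse} gives the minimax formula. \qed

\section{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}
Let $K\ge16$ be a power of $4$. Then $\R^K$ has $m=K/2+1$ orthonormal bases such that vectors from different bases have squared inner product $1/K$ \cite{ccks}. List their vectors as $z_1,\dots,z_I$, with $I=mK$. Let $S_i=z_iz_i^T+\Id/(100I)$ and $c_i=1/2$. Then
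\[
H_i\succeq\Id,\qquad B_i^2\succeq\tfrac14z_iz_i^T,\qquad B_i\preceq\tfrac12z_iz_i^T+\Id/(100I).
\]
Since $\sum_{j\ne i}B_j^2\succeq\frac54\Id$, the tuple $(B_i^2/5)$ is a subsolution of \eqref{eq:fixed}. Hence $\Phi\succeq\frac{m}{m+20}\Id$, which is at least $(1-\eta)\Id$ for large $K$.

Now fix weights $\omega_i>0$. For scalar $S_i'$, the map $S_i'\mapsto W_i'$ is an increasing bijection of $(0,\infty)$, and $b_i=B_i'$ increases from $0$ to $1$. After rescaling the weights, we may therefore assume that
\[
\omega_i=W_i',\qquad\sum_i\kappa_i=1,\qquad\text{where }\kappa_i=\frac{b_i^2}{1+b_i^2}.
\]
In particular $\sum_ib_i^2\le2$. The leading eigenvectors of $\sum_i\omega_iP_i$ are the bottom eigenvectors of $\J'$.

The free operator $\J_0'$ has $0$ in its spectrum. To see this, set $x_\emptyset=1$ and $x_{iw}=b_ix_w$. Since $\kappa_i=b_i^2\sum_{j\ne i}\kappa_j$, the level sums $\sum_{|w|=l}x_w^2$ stay between two positive constants. Truncating $x$ at depth $l$ gives squared norm of order $l$, while its energy \eqref{eq:tree} stays bounded. Independent uniformly random projectors are asymptotically free \cite{cs}, and $P_i-\bar P_i$ has rank at most $2K$. So for each $\epsilon\in(0,1)$, the matrix $\J'$ has at least $K$ eigenvalues below $\epsilon$, with probability tending to one.

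The spaces of traceless matrices that are diagonal in the different bases are mutually orthogonal. For a unit vector $y$, Bessel's inequality applied to $yy^T-\Id/K$ gives
\[
\sum_i(y^Tz_i)^4\le1+(m-1)/K=3/2 .
\]
By Cauchy--Schwarz, $\sum_ib_iB_i\preceq(\sqrt3/2+1/100)\Id\preceq\frac9{10}\Id$.

Apply Lemma~\ref{lem:ext} with $k=1$ and a nonnegative solution of \eqref{eq:reg} for $(S_i')$, which exists by monotone iteration. Here $0\le E_i'\le b_i$ and $0<D'\le1$, so
\[
\F=\frac1{D'}\Big(\Id-\sum_iE_i'B_i(\Id+E_i'B_i)^{-1}\Big)\succeq\frac1{10}\Id .
\]
Let $v$ be one of the $K$ bottom unit eigenvectors of $\J'$. Put $Y=\Gs^Tv$ and $\Delta=v-V(Y)$. Lemmas~\ref{lem:gap} and~\ref{lem:ext} give
\[
2\epsilon\ge\ip{v}{(\J'+\epsilon)v}=\ip{Y}{\F Y}+\ip{\Delta}{(\J'+\epsilon)\Delta}+o_P(1)\ge\tfrac1{10}\|Y\|^2-o_P(1).
\]
Since $\epsilon$ is arbitrary, $\Gs^Tv\to0$ in probability. \qed

\begin{thebibliography}{99}\small
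\bibitem{carroll} J.~D. Carroll, ``Generalization of canonical correlation analysis to three or more sets of variables,'' \emph{Proc. 76th Annu. Conv. APA}, 1968.
\bibitem{kettenring} J.~R. Kettenring, ``Canonical analysis of several sets of variables,'' \emph{Biometrika}, 1971.
\bibitem{fu} X.~Fu, K.~Huang, M.~Hong, N.~D. Sidiropoulos, and A.~M.-C. So, ``Scalable and flexible multiview MAX-VAR canonical correlation analysis,'' arXiv:1605.09459.
\bibitem{rastogi} P.~Rastogi, B.~Van Durme, and R.~Arora, ``Multiview LSA: Representation learning via generalized CCA,'' \emph{NAACL}, 2015.
\bibitem{sorensen} M.~S{\o}rensen, C.~I. Kanatsoulis, and N.~D. Sidiropoulos, ``Generalized canonical correlation analysis: A subspace intersection approach,'' \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{bao} Z.~Bao, J.~Hu, G.~Pan, and W.~Zhou, ``Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case,'' \emph{Ann. Statist.}, 2019.
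\bibitem{bg} A.~Bykhovskaya and V.~Gorin, ``High-dimensional canonical correlation analysis,'' arXiv:2306.16393.
\bibitem{du} H.~Du, H.~Hu, and S.~Lepsveridze, ``Optimal spectral algorithms for correlated two-view models in high dimensions,'' arXiv:2605.19364.
\bibitem{yang} X.~Yang, S.~Sen, and Y.~M. Lu, ``Sharp spectral thresholds for multi-view spiked Wigner models,'' arXiv:2605.19894.
\bibitem{reeves} G.~Reeves, ``Information-theoretic limits for the matrix tensor product,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{song} X.~Song, Y.~Yang, and C.~Ma, ``Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data,'' arXiv:2609.05617.
\bibitem{anderson} W.~N. Anderson and R.~J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, 1969.
\bibitem{gks} N.~Giri, J.~Kiefer, and C.~Stein, ``Minimax character of Hotelling's $T^2$ test in the simplest case,'' \emph{Ann. Math. Statist.}, 1963.
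\bibitem{ks} H.~Kesten and B.~P. Stigum, ``Additional limit theorems for indecomposable multidimensional Galton--Watson processes,'' \emph{Ann. Math. Statist.}, 1966.
\bibitem{saade} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a, ``Spectral clustering of graphs with the Bethe Hessian,'' \emph{NIPS}, 2014.
\bibitem{dallamico} L.~Dall'Amico, R.~Couillet, and N.~Tremblay, ``Nishimori meets Bethe: A spectral method for node classification in sparse weighted graphs,'' \emph{J. Stat. Mech.}, 2021.
\bibitem{lehner} F.~Lehner, ``Computing norms of free operators with matrix coefficients,'' \emph{Amer. J. Math.}, 1999.
\bibitem{nrv} A.~Naor, O.~Regev, and T.~Vidick, ``Efficient rounding for the noncommutative Grothendieck inequality,'' \emph{Theory Comput.}, 2014.
\bibitem{vamp} S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{vdn} D.~Voiculescu, K.~Dykema, and A.~Nica, \emph{Free Random Variables}, AMS, 1992.
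\bibitem{cgv} C.-F. Chen, J.~Garza-Vargas, and R.~van Handel, ``A new approach to strong convergence II. The classical ensembles,'' arXiv:2412.00593.
\bibitem{meckes} E.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge Univ. Press, 2019.
\bibitem{rv} O.~Regev and T.~Vidick, ``Elementary proofs of Grothendieck theorems for completely bounded norms,'' \emph{J. Operator Theory}, 2014.
\bibitem{paterson} A.~L.~T. Paterson, \emph{Amenability}, AMS, 1988.
\bibitem{ccks} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel, ``$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets,'' \emph{Proc. London Math. Soc.}, 1997.
\bibitem{cs} B.~Collins and P.~\'Sniady, ``Integration with respect to the Haar measure on unitary, orthogonal and symplectic group,'' \emph{Comm. Math. Phys.}, 2006.
\end{thebibliography}

\end{document}
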